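# Strong approximation of the characteristic process on long intervals: The critical length and the exact error beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hohmann and Holzmann (2013) analyse their estimators for conditional mixtures by coupling the characteristic process with a Gaussian process on frequency intervals $[0,T_n]$ shorter than $\sqrt n$. We determine how far this approximation extends, assuming a finite logarithmic moment of some order greater than one. If the underlying distribution is not singular, a coupling with uniform error $o_P(1)$ exists if and only if $T_n=o(n)$. If it is singular, one exists whenever $T_n=O(n)$. Beyond the critical length we find the optimal error together with its constant: for a bounded density, $T_n/n\to\infty$ and $\log T_n=o(n)$, the smallest expected uniform error is asymptotic to $\sqrt{2\log(T_n/n)}$. The upper bounds rest on a maximum-norm coupling for sums of $n$ i.i.d. bounded vectors in $\mathbb R^d$ with arbitrary covariance, whose error tends to zero as soon as $d=o(n)$.

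**Keywords and phrases:** Characteristic function, conditional mixture, Gaussian coupling, lower bound, strong approximation.

**AMS 2000 subject classifications:** 60F17, 62E17, 62G20.

## 1. Introduction

Many nonparametric procedures evaluate the empirical characteristic function at frequencies which grow with the sample size and are chosen from the data. A convenient way to study them is to replace the characteristic process by a Gaussian process, uniformly over all frequencies that might be selected.

An example is the work of Hohmann and Holzmann (2013, HH below) on two-component conditional mixtures, which include the bivariate model of Hall and Zhou (2003). Their estimators are quotients of empirical characteristic functions at a large random frequency. Assuming that the tails of the distribution are $O(|x|^{-\gamma})$, they deduce from Csörgő (1981) that the Gaussian approximation holds on $[0,T_n]$ if

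$$T_n=o\big(n^{\gamma/(2\gamma+4)}(\log n)^{-(\gamma+1)/(\gamma+2)}\big).\tag{1.1}$$

This is their Lemma 11. The restriction is inherited by their limit theorems for characteristic function-based estimators.

We show that (1.1) can be replaced by $T_n=o(n)$, and that a logarithmic moment of order greater than one suffices. Under this moment condition, the new range is the largest possible one precisely when the distribution is not singular. For bounded densities and $T_n/n\to\infty$, $\log T_n=o(n)$, we further show that the error of the best coupling is asymptotic to $\sqrt{2\log(T_n/n)}$.

We briefly describe related work. Marcus (1981) characterized weak convergence of the characteristic process on fixed intervals, and Csörgő and Totik (1983) showed that uniform consistency holds on $[0,T_n]$ if $\log T_n=o(n)$. Csörgő's coupling is based on that of Komlós, Major and Tusnády (1975). Couplings for more general function classes are given by Rio (1994), Koltchinskii (1994) and Berthet and Mason (2006). For regular distributions, dyadic constructions like those of Rio and Koltchinskii suggest an error of order $\sqrt{T_n/n}$ times a power of $\log n$. The exponent in our threshold is therefore to be expected. Bounds of that form, however, cannot decide what happens within logarithmic factors of $T_n=n$, nor yield the constant beyond it.

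For sums of bounded vectors in $\mathbb R^d$, the maximum-norm version of Yurinskii's coupling in Cattaneo, Masini and Underwood (2024, Corollary 2.3) covers dimensions up to about $n^{1/2}$, or $n^{2/3}$ if third moments vanish. See Cattaneo, Masini and Underwood (2026) for higher-order versions. Much larger dimensions are admissible for probabilities of rectangles (Aronow and Lopatto 2026; Chernozhukov et al. 2026), but such results do not couple the whole vector. We are not aware of earlier work giving the exact threshold or the exact constant on growing intervals.

Section 2 contains the two main theorems, and Section 3 applies them to the estimator of HH. Section 4 presents the coupling for vectors and the sources of its ingredients. All proofs are in the appendix.

## 2. Strong approximation on growing intervals

### 2.1. Setting

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $F$ and characteristic function $\tilde F$. Let $\mathbf W$ be an isonormal Gaussian process on $L^2(F)$, extended linearly to complex functions, and put

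$$\alpha_n(t)=\frac1{\sqrt n}\sum_{k=1}^n\big(e^{itX_k}-\tilde F(t)\big),\qquad \mathbf C(t)=\mathbf W\big(e^{it\,\cdot}-\tilde F(t)\big).$$

The process $\mathbf C$ has the same law as the Brownian bridge integral used by HH. We assume the following.

**A1.** $\mathrm E\,(\log(e+|X|))^\beta<\infty$ for some $\beta>1$.

Every polynomial tail bound implies A1. Under A1, $\mathbf C$ has a continuous version, which we always use. Some condition of this type is needed, since Csörgő (1981) gives examples with only low logarithmic moments for which $\mathbf C$ is discontinuous.

A *coupling* is a joint construction of $X_1,\dots,X_n$ and $\mathbf C$. Write $\|g\|_T=\sup_{0\le t\le T}|g(t)|$ and

$$\rho_n(F,T)=\inf \mathrm E\|\alpha_n-\mathbf C\|_T,$$

where the infimum is over all couplings. By means of regular conditional distributions, any sequence of couplings can be realized with a single sequence of observations and a sequence of Brownian bridges, as in Lemma 11 of HH. Throughout, $T_n\ge1$, and *singular* means singular with respect to Lebesgue measure.

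### 2.2. The critical length

**Theorem 1.** *Assume A1.*

1. *We have $\rho_n(F,T_n)=O\big(\sqrt{\log(e+T_n/n)}\big)$. If $T_n=o(n)$, then $\rho_n(F,T_n)\to0$.*
2. *If $F$ is not singular and $\liminf T_n/n>0$, there is an $\varepsilon>0$ such that $\mathrm P(\|\alpha_n-\mathbf C\|_{T_n}>\varepsilon)\to1$ for every sequence of couplings.*
3. *If $F$ is singular and $T_n=O(n)$, then $\rho_n(F,T_n)\to0$.*

Part 2 also applies along subsequences. Hence, for nonsingular $F$ satisfying A1, a strong approximation on $[0,T_n]$ exists if and only if $T_n=o(n)$. For singular $F$, part 3 and a diagonal argument give an admissible sequence with $T_n/n\to\infty$.

### 2.3. The error beyond the critical length

**Theorem 2.** *Assume that A1 holds, that $F$ has a bounded density, and that $T_n/n\to\infty$ and $\log T_n=o(n)$. Then*

$$\rho_n(F,T_n)\sim\sqrt{2\log(T_n/n)}.$$

*Moreover, for every sequence of couplings and every $\varepsilon>0$,*

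$$\mathrm P\Big(\|\alpha_n-\mathbf C\|_{T_n}\ge(1-\varepsilon)\sqrt{2\log(T_n/n)}\Big)\to1.\tag{2.1}$$

Thus, under asymptotically optimal couplings, the error divided by $\sqrt{2\log(T_n/n)}$ tends to one in $L^1$.

**Example.** For the skew-normal mixtures in the simulations of HH, (1.1) allows $T_n=n^b$ with $b<1/2$. For the Cauchy distribution it allows $b<1/6$. In both cases, the optimal error tends to zero for every $b<1$, stays between two positive constants for $b=1$, and is asymptotic to $\sqrt{2(b-1)\log n}$ for $b>1$. □

**Remark.** If $\mathbf C$ is independent of the sample, the proof gives (2.1) with $T_n$ in place of $T_n/n$. Dependence therefore gains at most the division of the length by $n$, and this gain is attained. We do not determine whether the optimal error has a limit when $T_n/n$ tends to a positive constant.

## 3. Quotients of characteristic functions

Consider independent samples of sizes $l_n,m_n\asymp n$ from $F$ and $G$, with empirical characteristic functions $\tilde F_n$ and $\tilde G_n$. HH estimate the limit of $\tilde F/\tilde G$ at infinity by $\eta_n=\tilde F_n(h_n)/\tilde G_n(h_n)$, and center at $\bar\eta_n=\tilde F(h_n)/\tilde G(h_n)$.

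The proof of their Theorem 9 uses the growth condition (4.8) only through their Lemma 11. By Theorem 1, that condition can be replaced by $t_n=o(n)$. For square-integrable densities, a natural data-driven frequency lies in this range automatically.

**Corollary 3.** *Let $F$ and $G$ satisfy A1. Suppose that $G$ has a square-integrable density, that $\tilde G$ has no zeros, and that $\tilde F/\tilde G$ is bounded. Let $s_n\to\infty$, $s_n=o(n)$, and*

$$h_n=\inf\{t\ge0:|\tilde G_n(t)|\le\sqrt{s_n/m_n}\}.$$

*Then $h_n=O_P(n/s_n)$. Further, there are independent versions $\mathbf C_{1,n},\mathbf C_{2,n}$ of the Gaussian processes belonging to $F$ and $G$, and random $z_n$ with $|z_n|=1$, such that*

$$\sqrt{s_n}(\eta_n-\bar\eta_n)=z_n\Big(\sqrt{m_n/l_n}\,\mathbf C_{1,n}(h_n)-\bar\eta_n\mathbf C_{2,n}(h_n)\Big)+o_P(1).$$

For a gamma distribution $G$ with shape $a\in(1/2,1)$, for instance, $|\tilde G|$ reaches the level $\sqrt{s_n/m_n}$ at a frequency of order $(n/s_n)^{1/(2a)}$. This lies outside (1.1) if $s_n=O(n^{1-a})$.

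The corollary does not assert asymptotic normality, since $h_n$ and $\mathbf C_{2,n}$ are dependent. Likewise, the lower bounds of Section 2 concern uniform approximation. They do not exclude a central limit theorem at a single frequency larger than $n$.

## 4. Coupling bounded vectors in the maximum norm

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in $[-1,1]^d$ with covariance matrix $\Sigma$, and let $\sigma^2\ge\max_k\Sigma_{kk}$. Put

$$\mathcal W_n(\xi)=\inf \mathrm E\Big|n^{-1/2}\sum_{i=1}^n(\xi_i-\mathrm E\xi)-Z\Big|_\infty,$$

where the infimum is over all couplings with $Z\sim\mathcal N(0,\Sigma)$. In asymptotic statements, $d$ and the law of $\xi$ may depend on $n$, while $\sigma$ is fixed. The letter $C$ denotes constants which may change from line to line.

**Theorem 4.**

1. *$\mathcal W_n(\xi)\le C\sqrt{\log(e+d/n)}$ with an absolute constant $C$.*
2. *Suppose that $d=O(n)$ and that there are orthogonal projections $\Pi$ of rank $o(n)$ with $\operatorname{tr}((I-\Pi)\Sigma)=o(n)$. Then $\mathcal W_n(\xi)\to0$. In particular, this holds if $d=o(n)$.*
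3. *If $d/n\to\infty$ and $\log d=o(n)$, then $\mathcal W_n(\xi)\le(2\sigma+o(1))\sqrt{\log(d/n)}$.*

All three parts follow from one inequality.

**Proposition 5.** *Let $0<\theta\le1/4$, $K\ge e^2$, and let $\Pi$ be an orthogonal projection of rank $r$. Then*

$$\mathcal W_n(\xi)^2\le2\Big(\log K+1+\frac1\theta\Big)\Big(V+C_\theta\sqrt{d/n}\;K^{\theta-1/2}\Big),\tag{4.1}$$

*where $C_\theta$ depends only on $\theta$ and, with an absolute constant $C$,*

$$V=\min\Big\{3,\ \ 2\sigma^2+C\Big(\frac{\log K}n\Big)^{1/4},\ \ 4K\sqrt{r/n}+\frac{2K}d\operatorname{tr}((I-\Pi)\Sigma)\Big\}.$$

We embed the sum in a continuous martingale and drive a Gaussian martingale by the same Brownian motion. This idea is taken from Eldan, Mikulincer and Zhai (2020), who work in the Euclidean norm. Here, the matrix square roots are continually reweighted in favour of the coordinates whose error is currently largest.

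The weights come from a smoothed maximum. Its power-type branch is the regularizer of Allen-Zhu, Liao and Orecchia (2015), which Pesenti and Vladu (2023) used to prove the discrepancy theorem of Spencer (1985). The term $\sqrt{\log(d/n)}$ is familiar from that theorem. We attach an exponential branch to the regularizer in order to obtain the exact constant.

## Appendix A: Proofs

### A.1. Proofs of Section 4

Write $\|\cdot\|_1$ and $\|\cdot\|_{HS}$ for the trace and Hilbert–Schmidt norms. We use the inequality of Powers and Størmer (1970): for positive semidefinite matrices,

$$\|A^{1/2}-B^{1/2}\|_{HS}^2\le\|A-B\|_1.\tag{A.1}$$

*Proof of Proposition 5.* Replacing $\xi$ by $(\xi,-\xi)$ doubles $d$ and the residual trace, and leaves $r$ and $\sigma$ unchanged. This only affects $C_\theta$. We may therefore assume that the coordinates occur in pairs of opposite sign, so that the maximum norm is the largest coordinate. By rounding $\xi$ to finer and finer grids, we may also assume that it takes finitely many values.

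*Step 1: Embedding.* Let $\mu_t$ be the neutral Wright–Fisher diffusion on the probability vectors over these values, started at the law of $\xi$ (Ethier and Kurtz 1986, Chapter 10). It is a Markov process and a continuous martingale with

$$d\langle\mu(x),\mu(y)\rangle_t=\mu_t(x)(\mathbf 1_{\{x=y\}}-\mu_t(y))\,dt.$$

Let $\tau$ be the time of absorption at a point mass. The function $-\sum_x(1-\mu(x))\log(1-\mu(x))$ takes values in $[0,1]$ and has drift $-1/2$ before $\tau$. This gives the classical bound $\mathrm E\tau\le2$ (Littler 1975). By the Markov property, $\mathrm P(\tau>t)\le2^{1-t/4}$.

The mean vector $m_t$ of $\mu_t$ is a martingale, and $m_\infty$ has the law of $\xi$. The density $a_t$ of its quadratic variation is the covariance matrix of $\mu_t$. Since $\mathrm Ea_t=\mathrm E\xi\xi'-\mathrm Em_tm_t'$, we have $\frac d{dt}\mathrm Ea_t=-\mathrm Ea_t$, and hence

$$B_t:=\mathrm Ea_t=e^{-t}\Sigma.$$

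The entries of $a_t$ are bounded in modulus by $\mathbf 1_{\{\tau>t\}}$. Further, $|a_{t,jk}|^s\le a_{t,jj}$ for $s\ge2$.

Take $n$ independent copies and set

$$M_t=n^{-1/2}\sum_i(m^i_t-m_0),\qquad A_t=n^{-1}\sum_ia_t^i,\qquad N_t=A_t-B_t.$$

Then $M_\infty$ has the law of the normalized sum, and $M$ has quadratic variation density $A_t$. By the Marcinkiewicz–Zygmund inequality,

$$(\mathrm E|N_{t,jk}|^s)^{1/s}\le C_s\,n^{-1/2}e^{-t/s},\qquad s\ge2,\tag{A.2}$$

and one may take $C_2=1$.

*Step 2: A smoothed maximum.* Define

$$g(y)=\begin{cases}e^y,&y\le0,\\(1-\theta y)^{-1/\theta},&0\le y<1/\theta,\end{cases}\qquad \bar g(y)=\int_{-\infty}^yg.$$

Then $g$ is continuously differentiable, with $g'=g\max(1,g)^\theta$. For $\lambda>0$ and $x\in\mathbb R^d$, let

$$\Phi(x)=\min_{u>\max_kx_k-1/(\theta\lambda)}\Big\{u+\frac K{\lambda d}\sum_k\bar g(\lambda(x_k-u))\Big\}.$$

The minimizer is the unique $u$ for which the numbers $p_k=(K/d)\,g(\lambda(x_k-u))$ sum to one. Put

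$$w_k=p_k\max(1,dp_k/K)^\theta.$$

Implicit differentiation shows that $\Phi$ is $C^2$, with

$$\nabla\Phi=p,\qquad \nabla^2\Phi=\lambda\Big(\operatorname{diag}(w)-\frac{ww'}{\sum_kw_k}\Big)\preceq\lambda\operatorname{diag}(w).$$

The Hessian is bounded, so $p$ and $w$ are Lipschitz functions of $x$. Moreover,

$$\Phi(0)=\frac{\log K+1}\lambda,\qquad\max_kx_k\le\Phi(x)+\frac1{\theta\lambda}.\tag{A.3}$$

*Step 3: The coupling.* Fix a mesh $\delta>0$. We construct a martingale $Z$ with $Z_0=0$ successively on the intervals $[i\delta,(i+1)\delta]$. Write $\Delta=M-Z$, and on the current interval let

$$D=\operatorname{diag}(w(\Delta_{i\delta}))^{1/2},\qquad\Gamma_t=D^{-1}(DA_tD)^{1/2},\qquad\Lambda_t=D^{-1}(DB_tD)^{1/2}.$$

Thus $\Gamma_t\Gamma_t'=A_t$ and $\Lambda_t\Lambda_t'=B_t$. With an independent Brownian motion $\beta^0$ and the pseudoinverse $\Gamma_t^+$, define

$$d\beta_t=\Gamma_t^+dM_t+(I-\Gamma_t^+\Gamma_t)\,d\beta_t^0,\qquad dZ_t=\Lambda_t\,d\beta_t.$$

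By Lévy's theorem, $\beta$ is a Brownian motion, and $dM_t=\Gamma_td\beta_t$. The quadratic variation of $Z$ is deterministic, so $Z_\infty\sim\mathcal N(0,\Sigma)$.

The quadratic variation density of $\Delta$ is $Q_t=(\Gamma_t-\Lambda_t)(\Gamma_t-\Lambda_t)'$. Its diagonal entries are at most 4. By (A.1),

$$\operatorname{tr}(D^2Q_t)\le\|DN_tD\|_1\le b_t:=\sup_p\|D_pN_tD_p\|_1,$$

where $p$ ranges over probability vectors and $D_p=\operatorname{diag}(w)^{1/2}$ for the associated weights. Since $\mathrm E|w(\Delta_t)-w(\Delta_{i\delta})|=O(\sqrt\delta)$, Itô's formula gives, for fixed $t^*$,

$$\mathrm E\Phi(\Delta_{t^*})\le\Phi(0)+\frac\lambda2\int_0^\infty \mathrm Eb_t\,dt+O(\sqrt\delta).$$

Further, $\mathrm E|\Delta_\infty-\Delta_{t^*}|^2\le4de^{-t^*}$. Let $\delta\to0$ and then $t^*\to\infty$. Using (A.3) and optimizing over $\lambda$, we obtain

$$\mathcal W_n(\xi)^2\le2(\log K+1+1/\theta)\int_0^\infty \mathrm Eb_t\,dt.\tag{A.4}$$

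*Step 4: Large weights.* Fix $p$ and $t$, drop the index $t$, and let $\langle\cdot\rangle$ denote averages over coordinates. Put $g_k=dp_k/K$, so that $\langle g\rangle=1/K$. Order the coordinates so that $g_k$ is nonincreasing, and let $\mathcal H=\{k:g_k>1\}$.

Let $N^*$ be obtained from $N$ by setting to zero the entries with both indices outside $\mathcal H$. Then $N^*=U+U'$, where $U$ is upper triangular, $|U_{jk}|\le|N_{jk}|$, and the rows of $U$ outside $\mathcal H$ vanish. The trace norm is at most the sum of the Euclidean norms of the rows. Hence

$$\|D_pN^*D_p\|_1\le2\sum_{j\in\mathcal H}w_j^{1/2}\Big(\sum_{k\ge j}w_kN_{jk}^2\Big)^{1/2}.$$

Set $e_j=\langle|N_{j\cdot}|^{2/\theta}\rangle^{\theta/2}$. For $j\in\mathcal H$ and $k\ge j$, we have $w_k\le(K/d)g_kg_j^\theta$. Hölder's inequality therefore gives

$$\sum_{k\ge j}w_kN_{jk}^2\le Kg_j^\theta\big\langle g_k^{1/(1-\theta)}\mathbf 1_{\{k\ge j\}}\big\rangle^{1-\theta}e_j^2\le K^\theta g_j^{2\theta}e_j^2.$$

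Since $(1+3\theta)/2\le1-\theta/2$, a second application of Hölder's inequality yields

$$\|D_pN^*D_p\|_1\le2\sqrt d\,K^{(1+\theta)/2}\langle g^{1-\theta/2}e\rangle\le2\sqrt d\,K^{\theta-1/2}\Big(d^{-2}\sum_{j,k}|N_{jk}|^{2/\theta}\Big)^{\theta/2}.$$

The right side does not depend on $p$. By (A.2), the integral of its expectation over $t$ is at most $C_\theta\sqrt{d/n}\,K^{\theta-1/2}$.

*Step 5: Small weights.* It remains to bound

$$\ell_t=\sup_p\|P^{1/2}N_tP^{1/2}\|_1,\qquad P=\operatorname{diag}(p_k\mathbf 1_{\{k\notin\mathcal H\}}).$$

Here $\operatorname{tr}P\le1$ and $P\preceq(K/d)I$. We show that $\int \mathrm E\ell_t\,dt$ is bounded by each of the three terms in $V$.

First,

$$\|P^{1/2}N_tP^{1/2}\|_1\le\operatorname{tr}P(A_t+B_t)\le n^{-1}\sum_i\mathbf 1_{\{\tau_i>t\}}+e^{-t}.$$

This gives the bound 3.

Second, $\operatorname{tr}P(A_t+B_t)\le2\sigma^2e^{-t}+\sum_kP_{kk}|N_{t,kk}|$. With $s=\log K$, Jensen's inequality bounds the last sum by $K^{1/s}\langle|N_{t,kk}|^s\rangle^{1/s}$. By Hoeffding's inequality, this has expectation at most $C\sqrt{s/n}$. The sum is also at most $\max_k|N_{t,kk}|$, which has expectation at most $3\cdot2^{-t/4}$. Integrating the geometric mean of these two bounds gives the second term.

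Third, with $\Pi^\perp=I-\Pi$,

$$\frac dK\,\ell_t\le\|N_t\|_1\le2\sqrt r\,\|N_t\|_{HS}+\operatorname{tr}\Pi^\perp(A_t+B_t).$$

Since $\mathrm E\|N_t\|_{HS}\le de^{-t/2}/\sqrt n$, integration gives the third term. Together with Step 4 and (A.4), this proves (4.1). □

*Proof of Theorem 4.* For part 1, take $\theta=1/4$ and $K=(e+d/n)^2$.

For part 2, append zero coordinates so that $d\asymp n$. For $\theta=1/4$ and fixed $K$, we have $V\to0$. Thus $\limsup\mathcal W_n(\xi)^2\le CK^{-1/4}\log K$. Now let $K\to\infty$.

For part 3, fix $\theta<1/4$ and take $K=(d/n)^{1+4\theta}$. Then $\sqrt{d/n}\,K^{\theta-1/2}=(d/n)^{4\theta^2-\theta}\to0$ and $V\le2\sigma^2+o(1)$. Hence

$$\mathcal W_n(\xi)^2\le\big(4\sigma^2(1+4\theta)+o(1)\big)\log(d/n).$$

Finally, let $\theta\to0$. □

### A.2. Proofs of Section 2: Upper bounds

We first treat compact supports. Couplings of finitely many linear functionals of $\alpha_n$ and $\mathbf C$ are extended to the sample and the whole process by regular conditional distributions.

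**Lemma 6.** *Let $F$ be concentrated on $[-R,R]$, where $R\ge1$.*

1. *With an absolute constant $C$, for all $T\ge1$,*
$$\rho_n(F,T)\le C\sqrt{\log(e+TR/n)},\qquad \mathrm E\|\mathbf C\|_T\le C\sqrt{\log(e+TR)}.$$
2. *$\rho_n(F,T_n)\to0$ if $T_n=o(n)$, and also if $F$ is singular and $T_n=O(n)$.*
3. *If $F$ has a density, $T_n/n\to\infty$ and $\log T_n=o(n)$, then $\rho_n(F,T_n)\le(1+o(1))\sqrt{2\log(T_n/n)}$.*

*Proof.* Let $\chi$ be a smooth function supported in $(-\pi,\pi)$ and equal to one on $[-\pi/2,\pi/2]$. Put $\kappa(y)=(2\pi)^{-1}\int\chi(z)e^{iyz}dz$ and $h=\pi/(2R)$. Expanding $z\mapsto\chi(z)e^{itz/h}$ in a Fourier series gives

$$e^{itx}=\sum_{k\in\mathbb Z}\kappa(t/h-k)e^{ikhx},\qquad|x|\le R.$$

The same expansion therefore holds for $\alpha_n$, for a smooth version of $\mathbf C$, and for $\Delta=\alpha_n-\mathbf C$.

Let $M=\lceil2T/h\rceil\asymp TR$. The function $\kappa$ and its derivative decay rapidly, $\mathrm E|\Delta(kh)|\le2$, and $\Delta(-t)=\overline{\Delta(t)}$. Consequently, under any coupling,

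$$\mathrm E\|\Delta\|_T+h\,\mathrm E\|\Delta'\|_T\le C\,\mathrm E\max_{0\le k\le M}|\Delta(kh)|+C/M.\tag{A.5}$$

The same bound holds with $\mathbf C$ in place of $\Delta$. Part 1 follows from Theorem 4, applied to $\xi=(e^{ikhX})_{0\le k\le M}\in\mathbb R^{2M+2}$, and from the usual bound for Gaussian maxima.

For part 2, we may assume by monotonicity that $T_n\to\infty$. If $T_n=o(n)$, apply part 2 of Theorem 4.

Now let $F$ be singular and $T_n\asymp n$. Given $\varepsilon>0$, there is a finite union of intervals of total length less than $\varepsilon^2$ which contains $hX$ with probability at least $1-\varepsilon$. Choose an $\varepsilon/M$-net of this union with at most $\varepsilon M+O(1)$ points $y$. Let $\Pi$ project onto the real span of the corresponding vectors $(e^{iky})_{0\le k\le M}$. Then

$$\operatorname{tr}((I-\Pi)\Sigma)\le \mathrm E|(I-\Pi)\xi|^2\le(M+1)(\varepsilon^2+\varepsilon).$$

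Letting $\varepsilon\to0$ slowly verifies the hypothesis of Theorem 4, part 2.

For part 3, fix an integer $J\ge3$. By the Riemann–Lebesgue lemma, there is a $t_0$ with $|\tilde F(t)|\le1/J$ for $t\ge t_0$. Let $\xi$ have the coordinates

$$\cos(tX-2\pi l/J),\qquad t\in(h/J)\mathbb Z\cap[t_0,Mh],\quad l=1,\dots,J.$$

Their number is of order $T_n$, and their variances are at most $\sigma^2=(1+1/J)/2$. For $z\in\mathbb C$,

$$|z|\le\max_l\operatorname{Re}(e^{-2\pi il/J}z)/\cos(\pi/J).$$

The finitely many grid points in $[0,t_0)$ contribute $O(1)$ in expectation. By part 3 of Theorem 4, we can thus couple so that the maximum of $|\Delta|$ over $(h/J)\mathbb Z\cap[0,Mh]$ has expectation at most

$$(1+C/J+o(1))\sqrt{2\log(T_n/n)}.$$

Passing from this grid to $[0,T_n]$ costs at most $(h/J)\|\Delta'\|_{T_n}$. By (A.5), this only increases the absolute constant $C$. Let $J\to\infty$. □

*Proof of parts 1 and 3 of Theorem 1, and of the upper bound in Theorem 2.* Write $T=T_n$ and $x=T/n$. Fix a large integer $q$ and put $R_j=\exp(2^j)$. Partition the line into

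$$I_q=[-R_q,R_q],\qquad I_j=\{y:R_{j-1}<|y|\le R_j\},\quad j>q.$$

Let $\pi_j=F(I_j)$, and let $F_j$ be the conditional distribution on $I_j$. We omit indices with $\pi_j=0$, and take $q$ so large that $\pi_q>0$. By A1, $\pi_j\le C2^{-\beta j}$ for $j>q$.

Let $N_j$ count the observations in $I_j$, and let $\alpha^{(j)}$ be their characteristic process relative to $F_j$, set to zero if $N_j=0$. Then

$$\alpha_n=\sum_j\sqrt{N_j/n}\;\alpha^{(j)}+\sum_j\frac{N_j-n\pi_j}{\sqrt n}\tilde F_j,\qquad \mathbf C=_d\sum_j\sqrt{\pi_j}\,\mathbf C_j+\sum_j\zeta_j\tilde F_j.\tag{A.6}$$

Here the $\mathbf C_j$ are independent Gaussian processes belonging to the $F_j$. The vector $\zeta$ is independent of them and centered Gaussian with covariances $\pi_j\mathbf 1_{\{j=k\}}-\pi_j\pi_k$. By Lemma 6, the Gaussian series converge locally uniformly. This also proves continuity of $\mathbf C$.

Since $\sum_j\sqrt{\pi_j}<\infty$, the finite-dimensional central limit theorem and truncation provide couplings of $N$ and $\zeta$ with

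$$\mathrm E\sum_j\big|n^{-1/2}(N_j-n\pi_j)-\zeta_j\big|\to0.$$

Conditionally on $(N,\zeta)$, couple each subsample with $\mathbf C_j$, independently over $j$ and with a total expected error exceeding the optimum by at most $1/n$. The conditional law of $(\mathbf C_j)_j$ does not depend on $(N,\zeta)$. Hence (A.6) defines a valid coupling.

We have $\mathrm E|\sqrt{N_j/n}-\sqrt{\pi_j}|\le\min(n^{-1/2},2\sqrt{\pi_j})$. Lemma 6 therefore gives

$$\rho_n(F,T)\le\sum_j\mathrm E\Big[\sqrt{N_j/n}\,\rho_{N_j}(F_j,T)\Big]+C\sum_j\min(n^{-1/2},\sqrt{\pi_j})\sqrt{\log(e+TR_j)}+o(1).\tag{A.7}$$

In the second sum, bound the last square root by $C\big(\sqrt{\log(e+T)}+2^{j/2}\big)$. We have $\sum_j\min(n^{-1/2},\sqrt{\pi_j})=O(n^{-1/2}\log n)$, and $\sum_j2^{j/2}\min(n^{-1/2},\sqrt{\pi_j})\to0$ by dominated convergence. Since $\log(e+T)\le\log n+\log(e+x)$, the second sum is $o\big(\sqrt{\log(e+x)}\big)$.

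For $b>0$, the function $y\mapsto\sqrt{y\log(e+b/y)}$ is increasing and concave. By Lemma 6 and Jensen's inequality, the $j$th term of the first sum is at most

$$C\sqrt{\pi_j\log(e+xR_j/\pi_j)}\le C\varepsilon_j\sqrt{\log(e+x)},\qquad\varepsilon_j=\sqrt{\pi_j(2^j+\log(1/\pi_j))}.$$

The sum $\sum_{j>q}\varepsilon_j$ is finite and tends to zero as $q\to\infty$. This proves the $O$-bound in Theorem 1.

Finally, consider the term $j=q$. The event $\{N_q<n\pi_q/2\}$ has probability tending to zero. By part 1 of Lemma 6, it contributes $o\big(\sqrt{\log(e+x)}\big)$. On its complement, parts 2 and 3 of Lemma 6 apply uniformly to the sample sizes between $n\pi_q/2$ and $n$, because they hold along every such sequence.

The term $j=q$ is therefore $o(1)$ if $T=o(n)$, and also if $F$ is singular and $T=O(n)$. In the setting of Theorem 2, it is at most $(1+o(1))\sqrt{2\log x}$. Letting first $n\to\infty$ and then $q\to\infty$ in (A.7) proves the claims. □

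### A.3. Proofs of Section 2: Lower bounds

We use Gaussian concentration (Bogachev 1998). Let $H$ be a functional of $\mathbf W$ which changes by at most $L\|v\|_{L^2(F)}$ when $\mathbf W$ is shifted by $v$. Then

$$\operatorname{Var}H\le L^2,\qquad \mathrm P\big(H\le \mathrm EH-L\sqrt{2z}\big)\le e^{-z},\quad z>0.\tag{A.8}$$

Such a shift adds $\int e^{ity}v_0(y)F(dy)$ to $\mathbf C(t)$, where $v_0=v-\int v\,dF$.

*Proof of part 2 of Theorem 1.* It suffices to take $T=cn$ with fixed $c>0$. Let $k\ge0$ be the Fejér kernel, with Fourier transform $(1-|t|)_+$. Put $k_T(y)=Tk(Ty)$ and $f_T=k_T*F$, and define

$$Z(y)=\frac1{2\pi}\int(1-|t|/T)_+\,e^{-ity}\,\mathbf C(t)\,dt.$$

Define $Z_n$ in the same way from $\alpha_n$. Then $Z_n+\sqrt nf_T$ is $\sqrt n$ times a kernel density estimate, and hence nonnegative.

Let $f$ be the density of the absolutely continuous part of $F$. Choose $L$ such that $\{0<f<L^2\}$ has positive Lebesgue measure. By Plancherel's theorem, under every coupling,

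$$\sqrt T\,\|\alpha_n-\mathbf C\|_T\ge\|Z_n-Z\|_{L^2(\mathbb R)}\ge H:=\Big(\int_{\{f_T\le L^2\}}(Z+\sqrt nf_T)_-^2\,dy\Big)^{1/2}.\tag{A.9}$$

The right side depends only on $\mathbf C$.

The variable $Z(y)$ is centered normal with variance $(k_T^2*F)(y)-f_T(y)^2$. The kernels $k$ and $k^2$ have integrable, radially decreasing majorants. By the differentiation theorem for measures, for almost every $y$,

$$f_T(y)\to f(y),\qquad T^{-1}\operatorname{Var}Z(y)\to f(y)\int k^2.$$

Since $n/T=1/c$, Fatou's lemma gives $\liminf T^{-1}\mathrm EH^2>0$.

A shift by $v$ adds $k_T*(v_0F)$ to $Z$. By the Cauchy–Schwarz inequality,

$$\int_{\{f_T\le L^2\}}\big(k_T*(v_0F)\big)^2dy\le\int_{\{f_T\le L^2\}}f_T\cdot\big(k_T*(v_0^2F)\big)\,dy\le L^2\|v\|_{L^2(F)}^2.$$

Thus $\operatorname{Var}H\le L^2$. Chebyshev's inequality gives $\mathrm P(H>\varepsilon\sqrt T)\to1$ for some $\varepsilon>0$, and (A.9) completes the proof. □

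For the rest of this subsection, $F$ has a bounded density $f$, $T=T_n\to\infty$ and $\log T=o(n)$. Put $J=[T/2,T]$, $a=\operatorname{Re}\alpha_n$ and $c=\operatorname{Re}\mathbf C$. By the Riemann–Lebesgue lemma,

$$\operatorname{Var}a(t)=\operatorname{Var}c(t)=1/2+o(1)\quad\text{uniformly on }J.\tag{A.10}$$

**Lemma 7.** *Fix $0<\delta<1/2$, and let $\lambda\to\infty$ with $\lambda^2\le2(1-2\delta)\log T$. With probability tending to one, the set*

$$\Lambda=\{t\in J:|a(t)-\lambda/2|\le\delta\lambda\}$$

*has Lebesgue measure at least $T\exp\{-(1/4+\delta+o(1))\lambda^2\}$.*

*Proof.* Put $\vartheta=\lambda/\sqrt n\to0$ and $\xi_t=\cos(tX)-\mathrm E\cos(tX)$. A Taylor expansion and (A.10) give

$$\log \mathrm Ee^{\mu a(t)}=(1/4+o(1))\mu^2,\tag{A.11}$$

uniformly for $t\in J$ and $|\mu|\le2\lambda$. Consider

$$Y=\frac2T\int_J\frac{e^{\lambda a(t)}}{\mathrm Ee^{\lambda a(t)}}\,dt,\qquad r(s,t)=n\big|\operatorname{Cov}(e^{\vartheta\xi_s},e^{\vartheta\xi_t})\big|.$$

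Then $\mathrm EY=1$. Since $\mathrm Ee^{\vartheta\xi_t}\ge1$, the variance of $Y$ is at most the average of $e^{r(s,t)}-1$ over $J^2$. By the Cauchy–Schwarz inequality and (A.10),

$$r(s,t)\le(1/2+o(1))\lambda^2\quad\text{on }J^2.$$

To bound $r$ on average, expand $e^{\vartheta\cos y}=\sum_kb_ke^{iky}$. The coefficients are nonnegative, and $\sum_{k\ne0}b_k\le e^\vartheta-1$. The centered variable $g_s(X)=e^{\vartheta\xi_s}-\mathrm Ee^{\vartheta\xi_s}$ is bounded by $C\vartheta$. For $k\ne0$, Plancherel's theorem gives

$$\int_{\mathbb R}\big|\mathrm E\,g_s(X)e^{iktX}\big|^2dt\le2\pi\int g_s^2f^2\le C\vartheta^2.$$

Minkowski's inequality then yields $\int_Jr(s,t)^2dt\le Cn^2\vartheta^4=C\lambda^4$. Using $e^r-1\le r+r^2e^r$, we conclude that

$$\operatorname{Var}Y\le C\lambda^2T^{-1/2}+C\lambda^4T^{-1}e^{(1/2+o(1))\lambda^2}\to0.$$

Next, Chernoff's bound and (A.11) at $\mu=(1\pm2\delta)\lambda$ give

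$$\mathrm E\big[e^{\lambda a(t)}\mathbf 1_{\{|a(t)-\lambda/2|>\delta\lambda\}}\big]\le2\exp\{(1/4-\delta^2+o(1))\lambda^2\}.$$

Hence $J\setminus\Lambda$ contributes $o_P(1)$ to $Y$. With probability tending to one, $\Lambda$ contributes at least $1/2$. On $\Lambda$, the integrand is at most $\exp\{(1/4+\delta+o(1))\lambda^2\}$, which proves the lemma. □

*Proof of (2.1).* Put $x=T/n$, fix $0<\delta<1/2$, and let

$$\lambda^2=2(1-2\delta)\log x,\qquad u=(1-\delta)\lambda.$$

For deterministic $b\in L^2(J)$, define

$$H(b)=\|(b-c-u)_+\|_{L^2(J)},\qquad\Psi(b)=(\mathrm EH(b)^2)^{1/2}.$$

Both $H$ and $\Psi$ are 1-Lipschitz in $b$. When evaluating $\Psi$ at a random function, we insert that function after taking the expectation. It suffices to show that $H(a)>0$ with probability tending to one, under every sequence of couplings.

*Step 1: $\Psi(a)$ is large.* For $t\in\Lambda$, we have $a(t)-u\ge-\lambda/2$. By (A.10),

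$$\mathrm E(-c(t)-\lambda/2)_+^2\ge\exp\{-(1/4+o(1))\lambda^2\}.$$

Lemma 7 shows that, with probability tending to one,

$$\Psi(a)^2\ge T\exp\{-(1/2+\delta+o(1))\lambda^2\}=n\,x^{4\delta^2-o(1)}.\tag{A.12}$$

*Step 2: The sample can be described with small entropy.* Round the observations down to the lattice of mesh $\eta=1/(T\sqrt x)$. Let $a^*$ be the real part of the characteristic process of the rounded observations, centered at its own mean. Then

$$\mathrm E\|a-a^*\|_{L^2(J)}^2\le T(T\eta)^2=n.\tag{A.13}$$

The function $a^*$ is determined by the cell counts. Let $p_j$ be the cell probabilities. For large $n$, we have $\nu_j=np_j\le\|f\|_\infty x^{-3/2}\le1$ for all $j$.

Among nonnegative integer-valued variables with a given mean, the geometric distribution maximizes Shannon entropy. The $j$th count therefore has entropy at most

$$\log(1+\nu_j)+\nu_j\log(1+1/\nu_j)\le\nu_j(2+\log(1/\nu_j)).$$

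By Gibbs' inequality, applied to the cell probabilities of the Cauchy distribution, and by A1,

$$\sum_jp_j\log(1/p_j)\le\log(1/\eta)+C.$$

Let $p^*$ denote the probability mass function of $a^*$. Subadditivity of entropy now gives

$$\mathrm E\log\frac1{p^*(a^*)}\le n\Big(C+\log\frac1{n\eta}\Big)\le Cn\log x.\tag{A.14}$$

*Step 3: A union bound.* By Plancherel's theorem, each $H(b)$ satisfies (A.8) with $L^2=2\pi\|f\|_\infty$. In particular, $\mathrm EH(b)\ge\Psi(b)-L$. Apply (A.8) to each possible value $b$ of $a^*$, with $z=n+\log(1/p^*(b))$. Outside an event of probability at most $e^{-n}$,

$$H(b)\ge\Psi(b)-L-L\sqrt{2n+2\log(1/p^*(b))}$$

holds simultaneously for all these $b$. The exceptional event depends only on $\mathbf C$. We may therefore insert $b=a^*$, whatever the coupling.

By (A.13), (A.14) and Markov's inequality,

$$H(a)\ge\Psi(a)-O_P\big(\sqrt{n\log x}\big).$$

By (A.12), the right side is positive with probability tending to one. On this event,

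$$\|\alpha_n-\mathbf C\|_T>u=(1-\delta)\sqrt{2(1-2\delta)\log x}.$$

As $\delta$ is arbitrary, (2.1) follows. It implies the lower bound on $\rho_n(F,T_n)$, and the proof of Theorem 2 is complete. □

For the remark in Section 2.3, take $\lambda^2=2(1-2\delta)\log T$. Step 1 then gives $\Psi(a)\to_P\infty$. If $\mathbf C$ is independent of the sample, (A.8) applies conditionally on $a$ and gives $H(a)\ge\Psi(a)-O_P(1)$.

### A.4. Proofs of Section 3

*Proof of Corollary 3.* Let $g$ be the density of $G$. We have $\mathrm E|\tilde G_n(t)|^2\le|\tilde G(t)|^2+1/m_n$ and $\int_0^\infty|\tilde G|^2=\pi\|g\|_{L^2}^2$. Markov's inequality gives

$$\mathrm P(h_n>T)\le \mathrm P\Big(\int_0^T|\tilde G_n|^2\ge\frac{Ts_n}{m_n}\Big)\le\frac{\pi\|g\|_{L^2}^2m_n}{Ts_n}+\frac1{s_n}.$$

Thus $h_n=O_P(n/s_n)$. In particular, $h_n\le T_n:=n/\sqrt{s_n}=o(n)$ with probability tending to one.

On this event, $z_n=\sqrt{s_n/m_n}/\tilde G_n(h_n)$ has modulus one by continuity. With $\alpha^F$ and $\alpha^G$ denoting the two characteristic processes,

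$$\sqrt{s_n}(\eta_n-\bar\eta_n)=z_n\Big(\sqrt{m_n/l_n}\,\alpha^F(h_n)-\bar\eta_n\alpha^G(h_n)\Big).$$

Apply Theorem 1 on $[0,T_n]$ independently to the two samples. Since $\bar\eta_n$ is bounded, the result follows. □
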